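\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Lk}{\mathbb{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\acq}{\mathit{acq}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\spn}{\mathit{sp}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\done}{\mathit{done}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\lm}{\mathsf{m}}

\title{LTL Model-Checking for Dynamic Pushdown Networks with One Unrestricted Thread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dynamic pushdown networks with locks model recursive threads that create other threads and share finitely many non-reentrant locks. Their single-indexed LTL model-checking problem is decidable if all threads nest their locks, and undecidable if two threads need not. We study the case in between, where the initial thread is unrestricted. We show that the problem is decidable, also under fairness and other regular tree constraints, if every created thread is nested or finite-state. The proof is a reduction to reachability in pushdown vector addition systems (PVASS). Conversely, PVASS reachability reduces to the question whether all threads can finish, with three locks and with created threads that are nested straight-line programs. One unrestricted thread thus makes model-checking Ackermann-hard. If the created threads are block-structured or finite-state, then model-checking and PVASS reachability are equivalent under elementary reductions, and with only two locks model-checking is elementary.
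\end{abstract}

\section{Introduction}

In a Dynamic Pushdown Network (DPN) \cite{BMT05}, each thread is a pushdown system that may start further threads. DPNs with locks (L-DPNs) \cite{LMW09} add a finite set of mutual exclusion locks. Song and Touili \cite{ST16} study L-DPNs against single-indexed LTL formulas $\bigwedge f_i$: is there a run in which every instance of the $i$-th pushdown system satisfies $f_i$? They assume that locks are \emph{nested}, i.e., released in the reverse order of acquisition. Under this assumption, Mascle, Muscholl and Walukiewicz \cite{MMW23} decide all regular tree properties of fair runs, given by parity automata, in exponential time. Without it, reachability is undecidable for two recursive threads \cite{KIG05}.

These positive results constrain every thread, whereas the negative one needs two unconstrained threads. In this work, we ask what happens when \emph{one} thread is exempt. The question is suggested by the server example of \cite{ST16}, in which a single main thread starts unboundedly many workers. It is reasonable to ask that the workers use only \texttt{synchronized} blocks. Must we ask the same of the main thread?

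We obtain the following answers. The main thread may be recursive and may use locks in any order. Locks are non-reentrant unless stated otherwise.
\begin{enumerate}
\item If each worker is nested or finite-state, then single-indexed LTL model-checking is decidable. This holds with regular valuations and with an additional regular tree constraint, such as fairness (Theorem~\ref{thm-upper}). We use the decidability of reachability in pushdown vector addition systems with states (PVASS) \cite{GKM25}.
\item That result cannot be avoided. PVASS reachability reduces in polynomial time to the case of three locks, nested straight-line workers, and the property ``every thread finishes'' (Theorem~\ref{thm-lower}). So the problem is Ackermann-hard.
\item If each worker is block-structured or finite-state, then model-checking and PVASS reachability are equivalent under elementary reductions (Corollary~\ref{cor-equiv}). For such workers and two locks, the problem is elementary (Theorem~\ref{thm-two}).
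\item If all threads are finite-state, then the problem is EXPSPACE-complete for simple valuations and formulas of bounded size. It becomes undecidable if locks may be reentrant (Theorems~\ref{thm-expspace} and~\ref{thm-flat}).
\end{enumerate}

The lower bound may be unexpected. There is no shared memory, and a worker that holds no lock is invisible to the other threads, so the main thread cannot observe how many workers are waiting. However, a single-indexed formula puts an obligation on \emph{every} instance. The main thread can ration the opportunities to meet these obligations, so that each opportunity serves at most one worker. The waiting workers then behave as counters.

For the upper bound, we have to deal with unboundedly many stacks and with infinitely many liveness conditions. We first replace each nested worker by a finite automaton, using a well-quasi-order on lock traces. The replacement is correct whatever the other threads do. We then show that the number of waiting workers matters only in a finite prefix of a run. The rest of the run is described by a finite parity game, and the prefix by a PVASS.

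\medskip\noindent
{\bf Outline.} Section~\ref{sec-prel} defines the problem, gives an example and recalls the results on PVASS that we need. Section~\ref{sec-upper} proves the upper bounds and Section~\ref{sec-lower} the lower bounds. Section~\ref{sec-rel} compares our results with earlier work.

\section{Preliminaries}\label{sec-prel}

\subsection{Dynamic Pushdown Networks with Locks}

\begin{definition}
An \emph{L-DPN} is a tuple $\MM=(\Lk,\PP_1,\dots,\PP_n)$, where $\Lk$ is a finite set of locks. Each $\PP_i=(P_i,\Gamma_i,\Delta_i)$ has its own finite sets of control locations, stack symbols and rules. A rule has one of the forms
\[
p\gamma\stackrel{\alpha}{\hookrightarrow}p'\omega
\qquad\text{or}\qquad
p\gamma\stackrel{\alpha}{\hookrightarrow}p'\omega\rhd p''\gamma'',
\]
where $p,p'\in P_i$, $\gamma\in\Gamma_i$, $\omega\in\Gamma_i^{\le2}$, $p''\gamma''\in P_j\times\Gamma_j$ for some $j$, and the action $\alpha$ is $\tau$, $\acq(l)$ or $\rel(l)$ with $l\in\Lk$.
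\end{definition}

This is the model of \cite{ST16} in the usual normal form; longer words can be packed into single stack symbols. An \emph{instance} of $\PP_i$, or \emph{thread}, has a control location, a stack and a set of held locks. Its \emph{head} consists of its control location and top stack symbol. An instance with head $p\gamma$ applies one of the rules above by moving to $p'$, replacing $\gamma$ by $\omega$ and performing $\alpha$. The action $\acq(l)$ takes $l$ and requires that no instance holds it. The action $\rel(l)$ gives up $l$ and requires that this instance holds it. A rule of the second form also creates an instance in the \emph{start configuration} $p''\gamma''$, holding no lock.

A \emph{global run} is a finite or infinite sequence of such steps. It begins with one instance, the \emph{main thread}, in a given start configuration and with no lock. All other instances are \emph{workers}. A \emph{local run} is a sequence of steps that one instance can take from its start configuration if it runs alone. The steps of an instance in a global run form a local run.

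A step is a \emph{push} if $|\omega|=2$ and a \emph{pop} if $|\omega|=0$. A push is \emph{matched} by the first later pop, if there is one, that restores the stack height from before the push.

\begin{definition}
A start configuration, or an instance started in it, is
\begin{itemize}
\item \emph{nested} if, in every local run, each release is of the most recently acquired lock among those still held;
\item \emph{block-structured} if, in every local run, each acquisition is a push and its lock is released exactly at the matching pop (never, if there is no such pop);
\item \emph{finite-state} if its component $\PP_i$ has no push rule.
\end{itemize}
An L-DPN is \emph{almost nested} if every start configuration to the right of a $\rhd$ is nested or finite-state. It is \emph{almost structured} if each of them is block-structured or finite-state.
\end{definition}

Block-structured threads model \texttt{synchronized} blocks. They are nested, so an almost structured L-DPN is almost nested. Neither notion restricts the main thread.

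\subsection{Single-indexed LTL Model-Checking}

We assume familiarity with LTL, B\"uchi automata, parity tree automata and parity games. A \emph{single-indexed} formula is $f=\bigwedge_{i=1}^nf_i$, where each $f_i$ is an LTL formula. A valuation $\lambda$ says which atomic propositions hold for a given control location, set of held locks and stack. It is \emph{regular} if, for each proposition, control location and lock set, the satisfying stacks form a regular language. It is \emph{simple} if it ignores the stack. We evaluate LTL on a finite local run by repeating its last configuration forever.

The \emph{tree} of a global run has a node for each position in the local run of each instance. The right child of a node is the next position of the same instance. Its left child is the first position of the instance created there. A node is labelled by its head and by the action taken there, if any.

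The \emph{model-checking problem} has as input $\MM$, the start configuration of the main thread, $f$, a regular valuation $\lambda$ and a nondeterministic parity tree automaton $\TT$. It asks for a global run whose tree is accepted by $\TT$ and in which, for all $i$, every instance of $\PP_i$ satisfies $f_i$.

The constraint $\TT$ lets us treat several semantics at once. Forbidding leaves makes all local runs infinite, as in the LTL semantics of \cite{ST16}. Strong process fairness says that a thread stops only if each of its possible steps acquires a lock that is held forever \cite[Prop.~3]{MMW23}. As $\Lk$ is finite, this too is a regular constraint.

\subsection{A Motivating Example}

The program of Figure~\ref{fig-example} uses three monitors. The workers are nested. The main thread departs from nesting in one place: the timed wait on $\la$ releases and retakes $\la$ while the inner lock $\lb$ stays held. That \texttt{wait} breaks nesting was noted in \cite{BCMV13}.

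\begin{figure}[t]
\begin{verbatim}
main():    synchronized(a) { synchronized(b) {
             body();   // recursive; starts workers, calls window
             done: while (true) {} } }

window(n): repeat n times { a.wait(1); b.wait(1); }
           synchronized(m) {}

worker(n): synchronized(m) {
             repeat n times { synchronized(a){} synchronized(b){} } }
           done: return
\end{verbatim}
\caption{A Java-like program. The parameter \texttt{n} ranges over finitely many constants.}
\label{fig-example}
\end{figure}

A worker must do all its work on $\la$ and $\lb$ within one call of \texttt{window}, and workers that share a call must take turns because of $\lm$. So \texttt{window(3)} can serve one \texttt{worker(2)} or one \texttt{worker(3)}, but not two of them. Whether all threads can satisfy $\mathbf{F}\,\done$ therefore depends on how many windows of each size follow the creation of the workers. Section~\ref{sec-lower} shows that, as \texttt{body} and the constants vary, this question is as hard as PVASS reachability.

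\subsection{Pushdown Vector Addition Systems}

A \emph{PVASS} has finitely many control states, a stack and $d$ counters over $\mathbb N$. A transition changes the state and may push a symbol, pop a given symbol, increment a counter, or decrement a positive counter. The \emph{reachability problem} asks for a run from an initial state to a final state that begins and ends with an empty stack and all counters zero. A \emph{VASS} is a PVASS without stack operations. Its \emph{state reachability problem} is the same, except that the final counter values are arbitrary.

\begin{theorem}[\cite{GKM25,CO21,Ler21}]\label{thm-pvass}
PVASS reachability is decidable, with a hyper-Ackermannian upper bound. It is Ackermann-hard, already for VASS.
\end{theorem}

\begin{theorem}[\cite{Lip76,Rac78,KMSSW23}]\label{thm-cover}
State reachability for VASS is EXPSPACE-complete. A positive instance of size $N$ with $d$ counters has a witnessing run of length at most $N^{2^{O(d)}}$.
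\end{theorem}

The \emph{draining problem} for a VASS asks for a run from the initial state, with arbitrary counter values, to the final state with all counters zero. Reversing the transitions turns it into state reachability and vice versa. So Theorem~\ref{thm-cover} applies to it as well.

\section{Model-Checking Almost Nested L-DPNs}\label{sec-upper}

We first absorb the specification into the threads. We then remove the stacks of the workers, summarize the infinite part of a run, and encode the remaining finite part in a PVASS. Throughout, we use one property of locks: mutual exclusion is preserved if events are erased so that every thread holds, at every moment, a subset of the locks it held before.

\subsection{Trace Networks}

Let $C$ be a finite set of \emph{worker types}, and let
\[
\Sigma=\{\tau\}\cup\{\acq(l),\rel(l)\mid l\in\Lk\}\cup\{\spn(c)\mid c\in C\}.
\]
A \emph{thread automaton} is a B\"uchi pushdown automaton over $\Sigma$ that starts with one stack symbol and never empties its stack. Each rule reads one letter and replaces the top symbol by at most two symbols. Each control state $q$ carries a set $H(q)$ of held locks, which is empty for the initial state. A rule reading $\acq(l)$ adds a lock $l\notin H(q)$, a rule reading $\rel(l)$ removes a lock $l\in H(q)$, and other rules do not change the set. A state $q$, or an instance in it, is \emph{free} if $H(q)=\emptyset$.

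A \emph{trace network} $\NN$ consists of a thread automaton $\AAA_0$ for the main thread and, for each $c\in C$, a thread automaton $\AAA_c$ and a priority $\chi(c)\in\mathbb N$. A \emph{schedule} is a finite or infinite sequence of \emph{events}, each being the application of a rule by an instance. It starts with the main thread alone, the letter $\spn(c)$ creates an instance of $\AAA_c$, and distinct instances must hold disjoint sets of locks at all times. A \emph{lineage} is an infinite sequence of workers, each created by the previous one.

A schedule is \emph{accepting} if every instance enters accepting states infinitely often and, on every lineage, the largest priority that occurs infinitely often is even. We call $\NN$ \emph{nonempty} if it has an accepting schedule. This depends only on $\chi$ and on the languages of the automata.

\begin{lemma}\label{lem-product}
From an instance of the model-checking problem one can compute, in elementary time, a trace network that is nonempty iff the instance is positive. An automaton is nested, block-structured or finite if the start configuration it comes from is nested, block-structured or finite-state, respectively.
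\end{lemma}

\begin{proof}
As in \cite{EKS03}, annotate each stack symbol with the states that deterministic automata for $\lambda$ reach on the stack below it, read from the bottom. Also mark the bottom symbol, and rewrite it to a dummy symbol instead of popping it. The head and the held locks now determine the true propositions.

In the control state of an instance of $\PP_i$, store its held locks, a state of a B\"uchi automaton for $f_i$, a state of $\TT$, and the largest priority of $\TT$ seen since the instance started. Each rule advances both automata. The type of a created worker consists of its start configuration, the state that $\TT$ sends to the left child, and the stored priority of the parent. The last component is its priority $\chi$. A rule that creates a worker is split into a rule reading its action and a rule reading $\spn(c)$ without changing the stack. This is harmless, since in a schedule the second event can be moved back to just after the first.

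When $\TT$ can accept the current node as a leaf, the instance may become \emph{idle}. It then reads $\tau$ forever, keeps its locks, and feeds its last valuation to the automaton for $f_i$. We require that the automaton for $f_i$ accepts, and that the instance either becomes idle or satisfies the parity condition of $\TT$ along its own nodes. This condition on control states becomes a B\"uchi condition after a polynomial blow-up.

An infinite branch of the tree either eventually stays in one instance or follows a lineage. The first kind is checked by the B\"uchi condition. A branch of the second kind splits into one finite piece per instance, and the largest priority on a piece is the value of $\chi$ for the next instance. So it is checked by the condition on lineages.

Hence deleting the idle events of an accepting schedule gives a global run as required. Conversely, given such a run, insert after each step one idle event for every instance that has no further step. If the run is finite, append idle events for all instances in turn. This gives an accepting schedule. The construction preserves the order of lock actions and the matching of pushes with pops, and it adds no push. This gives the last claim. \qed
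\end{proof}

\subsection{Removing the Stacks of the Workers}

In a word read by a thread automaton, $\acq(l)$ and $\rel(l)$ alternate for each $l$. In a factor of such a word, a \emph{pair} is an occurrence of $\acq(l)$ together with the next occurrence of $\rel(l)$, provided both lie in the factor. We write $u\preceq w$ if $u$ is obtained from $w$ by erasing some letters $\tau$, some letters $\spn(c)$ and some pairs. Erasing a pair means erasing its two letters.

Unpaired lock letters are never erased, and two critical sections are never merged. The relation $\preceq$ is transitive. If a finite or infinite word is cut into factors $w_j$ and $u_j\preceq w_j$ for all $j$, then $u_0u_1\cdots\preceq w_0w_1\cdots$. Let $K_c$ be the language of $\AAA_c$.

\begin{lemma}\label{lem-replace}
For each $c\in C$, let $K'_c\subseteq K_c$ be such that every $w\in K_c$ has some $w'\in K'_c$ with $w'\preceq w$. Replacing each $K_c$ by $K'_c$ does not change whether $\NN$ is nonempty.
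\end{lemma}

\begin{proof}
One direction follows from $K'_c\subseteq K_c$. For the other, take an accepting schedule. For each worker, reading a word $w$, erase events so that it reads $w'$. Then erase every worker whose creation, or the creation of one of whose ancestors, has been erased. The remaining critical sections and lineages were present in the original schedule, and each remaining worker reads a word of its new language. \qed
\end{proof}

Recall that a quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has positions $i<j$ with $w_i\preceq w_j$. Subsets, finite unions and finite products of wqos are wqos. By Higman's lemma \cite{Hig52}, so are the finite sequences over a wqo, ordered by embedding. Let $F$ be the set of finite factors of words in which locks are used in a nested way.

\begin{lemma}\label{lem-wqo}
$(F,\preceq)$ is a wqo.
\end{lemma}

\begin{proof}
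Let $B_k$ consist of the words of $F$ in which all lock letters are paired and the nesting depth is at most $k$. On $B_0$, the order is the subword order, which is a wqo. A word of $B_{k+1}$ is a sequence of \emph{items}, each a non-lock letter or a word $\acq(l)\,u\,\rel(l)$ with $u\in B_k$. Compare letters by equality, and compare items with the same outer lock by their inner words. By induction this is a wqo on items. Since any item can be erased entirely, an embedding between sequences of items implies $\preceq$. So $B_{k+1}$ is a wqo by Higman's lemma.

A word of $F$ has at most one unpaired release and one unpaired acquisition of each lock. By nesting, no pair encloses an unpaired lock letter. So the word is $u_0e_1u_1\cdots e_ru_r$, where $r\le2|\Lk|$, the $e_j$ are the unpaired lock letters, and $u_j\in B_{|\Lk|}$. There are finitely many sequences $e_1\cdots e_r$. For each of them, compare the $u_j$ componentwise. \qed
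\end{proof}

A \emph{basis} of $W\subseteq F$ is a finite set $W^\circ\subseteq W$ such that every word of $W$ is $\succeq$ some word of $W^\circ$.

\begin{lemma}\label{lem-basis}
A basis of a context-free language $W\subseteq F$ is computable.
\end{lemma}

\begin{proof}
For a fixed $u$, a finite automaton can check whether a given $w\in F$ satisfies $u\preceq w$. It guesses the erased letters and compares the others with $u$. It remembers the set of locks whose pending acquisition was erased, erases a release exactly when its lock is in this set, and requires the set to be empty at the end.

Start with $W^\circ=\emptyset$. The words of $W$ that are above no word of $W^\circ$ form an effectively context-free language. While it is nonempty, add one of its words to $W^\circ$. No added word is above an earlier one, so the process stops by Lemma~\ref{lem-wqo}. \qed
\end{proof}

\begin{proposition}\label{prop-finite}
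If each $\AAA_c$, $c\in C$, is nested or finite, then one can compute a trace network with the same $\AAA_0$ and finite worker automata that is nonempty iff $\NN$ is. If each $\AAA_c$ is block-structured or finite, this takes elementary time.
\end{proposition}

\begin{proof}
Consider a nested $\AAA_c$ and a head $h=p\gamma$. Let $U_h$ be the set of words read from the initial configuration to a configuration with head $h$. Let $V_h$ be the set of words read by nonempty runs from $p\gamma$ to some $p\gamma\omega$ that enter an accepting state. Both languages are effectively context-free.

Call a moment of an infinite run a \emph{floor} if the stack is never lower afterwards. Every infinite run has infinitely many floors with a common head. Hence $K_c=\bigcup_hU_hV_h^\omega$, as in \cite{BEM97}, where $h$ ranges over the heads with $U_h$ and $V_h$ nonempty. For these heads $U_h,V_h\subseteq F$. The $\omega$-regular language
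\[
K'_c=\bigcup\nolimits_hU_h^\circ\,(V_h^\circ)^\omega
\]
is computable by Lemma~\ref{lem-basis}. The words of $V_h^\circ$ are nonempty, so $K'_c$ meets the hypothesis of Lemma~\ref{lem-replace}.

Now let $\AAA_c$ be block-structured. For $V_h$, add to the control state a bit that records whether an accepting state has been entered. Then each of our languages is the set of words read from a one-symbol configuration to a given head $h'$. Use the standard grammar for it. The nonterminal $[p\gamma q]$ generates the words read from $p\gamma$ to $q$ with empty stack, and $[p\gamma]$ generates those read from $p\gamma$ to the head $h'$.

Consider a derivation $X\Rightarrow^+xXy$ inside a complete derivation tree. The word $x$ is read by a run from some $p\gamma$ to $p\gamma\beta$. Every pop in this run matches a push in it, so every release in $x$ is paired within $x$. The word $y$ is empty or is read by a run from $q\beta$ to $q$ with empty stack. Every push in this run is matched in it, so every acquisition in $y$ is paired within $y$. Both runs end in the control state in which they begin, and thus acquire each lock as often as they release it. Hence all lock letters of $x$ and of $y$ are paired within these words, and cutting out $x$ and $y$ gives a word that is smaller for $\preceq$.

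The words that have a derivation tree with no repeated nonterminal on a branch therefore form a basis. They can be listed in elementary time. \qed
\end{proof}

\subsection{The Infinite Part of a Schedule}

From now on the worker automata are finite. Let $Q$ be the disjoint union of their state sets, and let $q_c$ be the initial state of $\AAA_c$. Intuitively, only boundedly many workers can hold locks without interruption. Each of the others is free again and again, and can then wait as long as we like. We will serve them one at a time.

A \emph{core} is a pair $z=(p\gamma,Y)$, where $p\gamma$ is a head of $\AAA_0$ and $Y\subseteq Q$ is a set of non-free states, such that $H(p)$ and the sets $H(y)$, $y\in Y$, are pairwise disjoint. In particular $|Y|\le|\Lk|$. For $D\subseteq C$, a \emph{$(z,D)$-round} is a finite interleaving, respecting mutual exclusion, of
\begin{itemize}
\item a run of $\AAA_0$ from $p\gamma$ to some $p\gamma\omega$, and
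\item for each $y\in Y$, a run from $y$ to $y$,
\end{itemize}
where each run enters an accepting state and creates only workers with types in $D$. Created workers do not move during the round.

For free states $s,s'$ and $E\subseteq C$, we write $s\leadsto(s',E)$ if some $(z,D)$-round can be interleaved, respecting mutual exclusion, with one more run, the \emph{guest}. The guest must go from $s$ to $s'$ and enter an accepting state, and $E$ must be the set of types that it creates. The existence of a round and the relation $\leadsto$ are reachability questions for one pushdown system, the product of $\AAA_0$ with at most $|\Lk|+1$ finite automata and finitely many flags.

We define a finite parity game for $(z,D)$ on the free states. At $s$, Eve chooses $(s',E)$ with $s\leadsto(s',E)$, and loses if there is none. Adam then moves to $s'$ with priority $0$, or to some $q_c$, $c\in E$, with priority $\chi(c)$. Eve wins an infinite play if the largest priority seen infinitely often is even. Let $\Win_{z,D}$ be her winning set. We call $(z,D)$ \emph{viable} if a $(z,D)$-round exists and $q_c\in\Win_{z,D}$ for all $c\in D$. The viable pairs and their winning sets are computable in elementary time.

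A finite schedule is \emph{ready} if there is a viable pair $(z,D)$, with $z=(p\gamma,Y)$, such that at its end the main thread has head $p\gamma$, the set of states of non-free workers is $Y$, and all free workers are in $\Win_{z,D}$.

\begin{proposition}\label{prop-ready}
A trace network with finite worker automata is nonempty iff it has a ready schedule.
\end{proposition}

\begin{proof}
($\Leftarrow$) Fix a positional strategy with which Eve wins from all of $\Win_{z,D}$. After the ready schedule, put the free workers in a queue and repeat the following forever. If the queue is empty, let the main thread and the workers in $Y$ perform a round. Otherwise, remove the first worker, in state $s$ say. Perform a round with this worker as the guest, following Eve's choice at $s$. In both cases, append the guest, if any, and all newly created workers to the queue.

Queued workers are free, so mutual exclusion holds. Their states stay in $\Win_{z,D}$, by viability and by the choice of the strategy. Every instance takes part in infinitely many rounds and so enters accepting states infinitely often. A lineage eventually consists of workers created after the ready schedule. From there on it describes a play from $\Win_{z,D}$ that follows Eve's strategy. The priorities of this play are those of the lineage, with zeros inserted. So the schedule is accepting.

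($\Rightarrow$) Fix an accepting schedule. Call a worker \emph{tied} if from some moment on it is never free. There are at most $|\Lk|$ tied workers, since otherwise $|\Lk|+1$ workers would eventually hold locks simultaneously. Choose a moment after which all tied workers exist and none of them is free again. Infinitely many later floors of the main thread agree on its head and on the state of each tied worker. Call these floors \emph{checkpoints}, and let $t$ be the first. They define a core $z$. Let $D$ be the set of types created after $t$ by the main thread and the tied workers.

Keep only the events of the main thread and the tied workers between $t$ and a sufficiently late checkpoint. This gives a $(z,D)$-round. Next, take a segment of the run of an untied worker that lies after $t$, goes from a free state $s$ to a free state $s'$, and enters an accepting state. Let $E$ be the set of types it creates. Choosing the checkpoint after the end of this segment, and keeping the segment too, shows that $s\leadsto(s',E)$.

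We claim that if an untied worker is in a free state $s$ at or after $t$, then $s\in\Win_{z,D}$. Indeed, the rest of its run splits into segments of the kind just described, and Eve plays them in order. When Adam chooses $c\in E$, she switches to a worker of type $c$ created in the current segment. That worker is untied, since it is created after $t$. A play either eventually stays with one worker and then sees only priority $0$, or follows a lineage of the schedule. Eve wins in both cases. In particular $q_c\in\Win_{z,D}$ for all $c\in D$, so $(z,D)$ is viable.

It remains to find a ready schedule. Each untied worker that is not free at $t$ becomes free after finitely many further events. Choose a checkpoint $t'$ after all these events. Keep the whole schedule up to $t$. Between $t$ and $t'$, keep only these events and those of the main thread and the tied workers. Mutual exclusion is preserved. At the end, each untied worker is in a free state that it occupied at or after $t$ in the original schedule. By the claim, this finite schedule is ready. \qed
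\end{proof}

\subsection{From L-DPN to PVASS}

We build a PVASS $\VV$ that searches for a ready schedule. Its stack is the stack of the main thread. Its control state stores the control state of the main thread and the set of states of the non-free workers. No two workers can share a non-free state, so this loses no information, and it determines which locks are held. For each free state, $\VV$ has a counter that holds the number of workers in that state.

An event is simulated by a short sequence of transitions, after a check of mutual exclusion in the control state. A worker that leaves a free state decrements its counter, and a worker that enters one increments its counter. The letter $\spn(c)$ increments the counter of $q_c$.

For each viable pair $(z,D)$, $\VV$ may enter a final phase whenever its control state and top symbol agree with $z$. In this phase it can only pop symbols, decrement the counters of states in $\Win_{z,D}$, and move to the final state. Thus $\VV$ is a positive instance of reachability iff there is a ready schedule. Lemma~\ref{lem-product}, Propositions~\ref{prop-finite} and~\ref{prop-ready} and Theorem~\ref{thm-pvass} now give our main upper bound.

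\begin{theorem}\label{thm-upper}
The model-checking problem is decidable for almost nested L-DPNs. For almost structured L-DPNs, it reduces in elementary time to PVASS reachability.
\end{theorem}

In two cases we can do without Theorem~\ref{thm-pvass}.

\begin{theorem}\label{thm-expspace}
If the main thread and all workers are finite-state, the valuation is simple and the formulas $f_i$ have bounded size, then the model-checking problem is in EXPSPACE.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-product} now produces finite automata and polynomially many types. A state consists of a set of locks and one of polynomially many other values. So there are polynomially many free states and exponentially many pairs $(z,D)$. The relations $\leadsto$ and the winning sets can be computed in exponential space. Keeping the whole configuration of the main thread in the control state, we obtain $\VV$ as a VASS of exponential size with polynomially many counters.

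The answer does not change if $\VV$ may start with arbitrary counter values. Such values represent extra free workers that are present from the beginning. The first half of the proof of Proposition~\ref{prop-ready} extends a ready schedule with extra workers to an infinite one. Erasing the extra workers and their descendants then leaves an accepting schedule. So it suffices to solve the draining problem for $\VV$. By Theorem~\ref{thm-cover}, a witness of doubly exponential length suffices, and it can be guessed step by step in exponential space. \qed
\end{proof}

\begin{theorem}\label{thm-two}
For almost structured L-DPNs with at most two locks, the model-checking problem is decidable in elementary time.
\end{theorem}

\begin{proof}
We first normalize a ready schedule. Let $Z$ be the set of workers that are not free at its end, so that $|Z|\le2$. A worker is \emph{needed} at a given moment if it belongs to $Z$, or if it will later create a member of $Z$ or an ancestor of one. At most two workers are needed at any moment. A worker is \emph{tracked} from its creation until it is first both free and not needed. So at most four workers are tracked at a time, and untracked workers create only untracked workers. The events of an untracked worker split into \emph{excursions}, i.e., minimal nonempty runs from a free state to a free state.

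We can make these excursions contiguous, one after the other. An excursion that never holds two locks is a single event or a single critical section. We move all its events back to its first one. Otherwise the excursion holds both locks at some moment $t$, and all other instances are free at $t$. Remove the excursion. Also remove the events before $t$ of the workers it creates and of their descendants. No lock is now held at $t$. Insert the whole excursion there, followed by the other removed events in their original order. After them no lock is held, so the rest of the schedule can follow. Neither operation breaks a contiguous excursion, reorders the events of the main thread and the tracked workers, or changes the final states.

Now consider a pushdown system that simulates the main thread and at most four workers, and stores a set $A$ of free states, initially empty. It may stop simulating a free or newly created worker and add its state to $A$. It may also choose an excursion from some $s\in A$ to some $s'$ that uses no currently held lock, and replace $A$ by
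\[
(A\setminus\{s\})\cup\{s'\}\cup\{q_c\mid c\in E\},
\]
where $E$ is the set of types that the excursion creates. It accepts if, for some viable $(z,D)$, the simulated threads satisfy the conditions of readiness and $A\subseteq\Win_{z,D}$.

An accepting run gives a ready schedule. At each update of $A$, let all unsimulated workers that are in $s$ perform the excursion in turn. Then all unsimulated workers stay within $A$. Conversely, follow a normalized ready schedule, simulating the tracked workers. Update $A$ at each excursion that starts in $A$, and ignore the other excursions. Then every state of $A$ is always occupied by an untracked worker, so $A\subseteq\Win_{z,D}$ at the end. The pushdown system is computable in elementary time, and pushdown reachability is polynomial. \qed
\end{proof}

\section{Counting with Locks}\label{sec-lower}

We now formalize the program of Figure~\ref{fig-example}. Each network in this section has one component for the main thread and one for the workers. Every thread ends in a control location that has only a $\tau$-loop, and the proposition $\done$ holds exactly at these locations. Both formulas $f_i$ are $\mathbf F\,\done$. If some global run satisfies them, we say that \emph{all threads can finish}.

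Our runs have finitely many threads once the main thread finishes, and these threads can execute their $\tau$-loops in turn. So the results hold for any constraint $\TT$ that accepts all trees without leaves, including both semantics mentioned in Section~\ref{sec-prel}.

\subsection{Windows}

We use a lock $\lm$ and \emph{gates} $\la,\lb,\lc$, which are also locks. The gate $\lc$ is omitted when it is not used. A \emph{code} is a nonempty word in $\{\la\lb,\la\lc\}^*$. For a gate $g$ and a code $u=g_1\cdots g_r$, let
\begin{align*}
\mathit{visit}(g)&=\acq(g)\,\rel(g), &
W_u&=\acq(\lm)\,\mathit{visit}(g_1)\cdots\mathit{visit}(g_r)\,\rel(\lm),\\
\mathit{open}(g)&=\rel(g)\,\acq(g), &
O_u&=\mathit{open}(g_1)\cdots\mathit{open}(g_r)\,\acq(\lm)\,\rel(\lm).
\end{align*}
A worker with code $u$ executes $W_u$ and finishes. It is a finite-state, nested, straight-line program. It could equally be written as a block-structured one.

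The main thread begins by acquiring all gates. Afterwards it uses the gates and $\lm$ only in \emph{windows} $O_u$, and it creates workers only outside windows. It still holds the gates when it finishes.

A worker with code $u$ that has not yet moved can finish during a window $O_u$. It takes $\lm$, makes its $j$-th visit during the $j$-th opening, and releases $\lm$ before the main thread asks for it. The next lemma limits what else can happen.

\begin{lemma}\label{lem-window}
In a global run in which all threads finish, each worker can be assigned to a window that starts after its creation, so that the following holds. The codes of the workers assigned to a window $O_v$, concatenated in a suitable order, form a (scattered) subword of $v$.
\end{lemma}

\begin{proof}
A visit of $g$ must take place between the two steps of an opening of $g$. A worker holds $\lm$ throughout its visits, and the main thread takes $\lm$ at the end of each window. So all visits of a worker lie in one window, and we assign the worker to it. No worker is created during a window, so the worker was created earlier.

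The workers assigned to a window hold $\lm$ one after the other. Concatenate their codes in this order. The result lists the visits in the order of time. Consecutive letters in a concatenation of codes are different, so consecutive visits take place in different openings. This gives an embedding into $v$. \qed
\end{proof}

\subsection{From PVASS to L-DPN}

We would like to increment a counter by creating a worker and to decrement it by offering a window. Two errors are possible: a window may stay unused, or it may serve a worker with a shorter code. We exclude both by making the workers and the windows agree in number and in total length. The main thread uses its stack to enforce this.

Let $\VV$ be a PVASS with counters $1,\dots,d$. We add a \emph{reserve} counter $0$ and put $k=2d+2$. A worker or window has \emph{size} $r$ if its code is $(\la\lb)^r$. For $0\le i\le d$, define the following pieces of the main thread.
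\begin{itemize}
\item $\mathrm{Inc}_i$ creates a worker of size $k+i$ and a worker of size $2k-1-i$.
\item $\mathrm{Dec}_i$ performs a window of size $k+i$ and a window of size $2k-1-i$.
\end{itemize}
These $2d+2$ sizes are distinct and lie between $k$ and $2k-1$. The two sizes for a counter always add up to $3k-1$.

The main thread starts with a bottom symbol on its stack, acquires $\la$ and $\lb$, and proceeds as follows.
\begin{enumerate}
\item Any number of times, it pushes a new symbol $\$$ and performs $\mathrm{Inc}_0$.
\item It pushes a new symbol $\#$. Above it, it simulates the control and the stack of $\VV$, from the initial state. It replaces an increment of counter $i$ by $\mathrm{Dec}_0\,\mathrm{Inc}_i$, and a decrement by $\mathrm{Dec}_i\,\mathrm{Inc}_0$.
\item In the final state of $\VV$, with $\#$ on top, it may pop $\#$. It then pops all symbols $\$$, performs $\mathrm{Dec}_0$ for each of them, and finishes when it sees the bottom symbol.
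\end{enumerate}

\begin{theorem}\label{thm-lower}
PVASS reachability reduces in polynomial time to the question whether all threads of an L-DPN can finish. The L-DPN has three locks, and its workers are nested straight-line programs that create no threads.
\end{theorem}

\begin{proof}
The construction above takes polynomial time. Suppose that $\VV$ has a run as required, and let $N$ bound the sum of its counters along this run. The main thread repeats step~1 exactly $N$ times and then follows the run. Each window serves one worker of its own size. Between two simulated transitions, with counter values $x_1,\dots,x_d$, there are $x_i$ waiting workers of each of the two sizes for counter $i$, where $x_0=N-\sum_{i\ge1}x_i$. These numbers are never negative, so the worker that a window needs is always available. At the end of the run $x_0=N$ and the other values are zero. Step~3 serves the remaining workers.

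Conversely, suppose that all threads finish. Steps~1 and~3 are repeated equally often, and each counter operation in step~2 contains one $\mathrm{Inc}$ and one $\mathrm{Dec}$. So there are as many workers as windows, and their total sizes are equal.

Consider the assignment of Lemma~\ref{lem-window}. Two workers have total size at least $2k$, which exceeds the size of any window. So the assignment is injective, and hence bijective. Each worker is at most as large as its window. Since the total sizes agree, each worker has exactly the size of its window.

For $i\ge1$, the workers of size $k+i$ correspond to the increments of counter $i$, and the windows of that size to its decrements. We thus have a bijection between increments and decrements in which each increment precedes its decrement. So, along the simulated path of $\VV$, counter $i$ is never negative and ends at zero. The stack of $\VV$ is simulated exactly and ends empty. The path is therefore a run as required. \qed
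\end{proof}

Theorems~\ref{thm-pvass}, \ref{thm-upper} and~\ref{thm-lower} give the following.

\begin{corollary}\label{cor-equiv}
Model-checking almost structured L-DPNs is equivalent to PVASS reachability under elementary reductions. It is Ackermann-hard. Both statements also hold for every fixed number of locks that is at least three.
\end{corollary}

By Theorem~\ref{thm-two}, three locks are necessary here. The quantification over all instances is also essential to our construction. In the networks of Theorem~\ref{thm-lower}, one can decide in polynomial time whether two given control locations are simultaneously reachable, because all workers but two can stay in their start configurations.

\subsection{A Finite-State Main Thread}

With the third gate we can use incomparable codes. For $1\le i\le d$, let $u_i=(\la\lb)^i(\la\lc)^{d-i}$. These codes are distinct and have the same length. When only they are used, Lemma~\ref{lem-window} assigns at most one worker to a window $O_{u_i}$, and that worker has code $u_i$.

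For the second part of the next theorem, a \emph{reentrant} lock may be acquired again by its owner. It becomes available to other threads after as many releases as acquisitions.

\begin{theorem}\label{thm-flat}
Consider L-DPNs with a finite-state main thread and nested straight-line workers. The question whether all threads can finish is
\begin{enumerate}
\item EXPSPACE-hard with four locks;
\item undecidable if two reentrant locks are added.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We reduce from the draining problem. The main thread follows a path of the VASS from the initial to the final state. It creates a worker with code $u_i$ for each increment of counter $i$, and performs $O_{u_i}$ for each decrement. All threads can finish along this path iff, for each counter, the increments can be mapped injectively to later decrements. This holds iff the path drains some initial vector, namely the one that counts the decrements left over.

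2. We reduce from the halting problem for two-counter machines, with $d=2$. The value of counter $i$ is the number of times that the main thread holds the reentrant lock $r_i$. An increment is $\acq(r_i)$ and a decrement is $\rel(r_i)$. For a zero test, the main thread creates a worker that executes $\acq(r_i)\,W_{u_i}\,\rel(r_i)$, and then performs $O_{u_i}$. It finishes when the machine halts.

In a halting computation, each worker can finish with the help of the window that follows its creation. Conversely, suppose that all threads finish. The proof of Lemma~\ref{lem-window} is not affected by the locks $r_i$. There are as many windows as workers, so every window $O_{u_i}$ serves a worker with code $u_i$. This worker holds $r_i$ at some moment of the window. So the main thread does not hold $r_i$, and the zero test is correct. \qed
\end{proof}

\section{Related work}\label{sec-rel}

{\bf DPNs with nested locks:} DPNs are due to \cite{BMT05}, and \cite{LMW09} solves reachability for nested locks by means of acquisition structures. Single-indexed LTL is studied without locks in \cite{ST13} and with nested locks in \cite{ST16}. The closest decidability result is that of \cite{MMW23}, from which we take the use of regular tree properties and the treatment of fairness. It allows locks to be created dynamically, which we do not, and it requires all threads to be nested.

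Our proofs do not use the reduction of \cite{ST16}. When every local run must be infinite, consistency of acquisition structures alone does not imply that a tree can be scheduled. For example, let the main thread create a worker that takes and releases $l$ forever, and then acquire $l$ for good. All acquisition structures are consistent, but no interleaving contains both local runs. Condition F3 in \cite[Lemma~11]{MMW23} excludes such trees.

\medskip\noindent
{\bf Other locking disciplines:} Pairwise reachability is undecidable for two unrestricted recursive threads \cite{KIG05}, so Theorem~\ref{thm-upper} does not extend to a second such thread. It is decidable for bounded lock chains \cite{Kah09} and for contextual locking \cite{BCMV13}. Lammich, M\"uller-Olm, Seidl and Wenner \cite{LMSW13} consider DPNs with contextual locking. They show that control-point reachability is PSPACE-complete and that reachability of regular sets of configurations is decidable. All these disciplines constrain every thread. The ideas of cutting out repeated calls and of discarding threads that hold no lock go back to this line of work. For reentrant locks, \cite{BCMV13} proves undecidability by storing counters in lock multiplicities. Part~2 of Theorem~\ref{thm-flat} borrows this encoding; its zero test needs only one thread that is not nested.

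\medskip\noindent
{\bf Counters and well-quasi-orders:} Counting inactive threads with a VASS is a standard method for context-bounded programs with shared memory, both for safety \cite{ABQ11} and for liveness \cite{BMTZ21}. There, threads can report to one another through the shared state, which our lower bounds do without. Keeping a budget on the stack and in an extra counter is the device that reduces reachability to coverability for PVASS \cite{Laz13,LST15}; our reserve counter adapts it. The order $\preceq$ is a tree embedding of bounded depth, similar to the priority embedding of \cite{HSS14}. Lemma~\ref{lem-basis} follows van Leeuwen's method for the subword order \cite{vL78}.

Lemma~\ref{lem-basis} is the only step of our reduction for which we have no elementary bound. We therefore prove the equivalence with PVASS reachability only for almost structured networks. Whether it extends to all almost nested networks remains open.

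\end{document}
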